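# Spectral rigidity of Fourier-feature neural tangent kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite integer Fourier dictionary assigns a neural tangent kernel (NTK) learning rate to every frequency on the torus. We ask whether two different dictionaries can produce the same rates and merely assign them to different frequencies. For the two-layer bias-free ReLU NTK, we prove that they cannot: in every dimension, the unlabelled eigenvalues determine the dictionary's step law up to a lattice isomorphism. The same holds at every depth for aperiodic dictionaries, which include dyadic positional encodings. The leading spectral tail does not suffice, because it inherits Milnor's isospectral flat tori. Rigidity follows from a stronger statement about individual eigenvalues. For two dictionaries of rank $d$ and the two-layer kernel, all but $O(R^{d-1/2+\varepsilon})$ modes of norm at most $R$ have their positive eigenvalue repeated only through an isomorphism of the dictionaries. Explicit examples show that this exponent cannot be lowered below $d-1$. As consequences, typical eigenvalue multiplicities equal the order of the dictionary's symmetry group, and the effective-dimension curve determines the dictionary. The proof combines an all-order tail expansion, a monodromy argument, and bounds for integer points on varieties.

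**Keywords:** Fourier features, Neural tangent kernels, Inverse spectral problems, Eigenvalue multiplicity, Integer points

## 1 Introduction

A Fourier embedding makes the NTK of a coordinate network stationary, so that each frequency is learned at its own rate [2, 3]. Zhang and Jiang [1] computed these rates for a fixed integer dictionary $B$. If $\mu_B$ is the uniform law on the signed entries of $B$ and $\Psi(c)=\sum_\ell a_\ell c^\ell$ is the kernel profile, then mode $m$ has eigenvalue

$$\lambda_m(B)=\sum_{\ell\ge0}a_\ell\,\mu_B^{*\ell}(m).\tag{1}$$

The total mass $\Psi(1)$ is the same for every dictionary. They also showed that $(1,8,10)$ and $(4,7,10)$ have the same leading tail but very different rates at mode 9.

Can a change of dictionary preserve *all* the learning rates and only permute the modes that receive them? Such a pair would look identical to every diagnostic built from eigenvalues alone, including effective dimension and spectral entropy.

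There is a reason to expect such pairs. In dimension $d$, the leading ReLU tail is a power of a quadratic form in $m$, and hence a power of the Laplace spectrum of a flat torus. Distinct flat tori can be isospectral [4]. Lower-order terms carry more information, but they are hard to read from an unlabelled list. For $d\ge2$, the rank of an eigenvalue in the list does not identify its mode, and a matching between two lists could be an arbitrary bijection.

We show that no such pairs exist for the two-layer ReLU kernel, and none among aperiodic dictionaries at any depth. The argument has three parts. First, we expand the tail to all orders and prove that no nonzero polynomial vector field preserves the expansion. Second, we prove that any sufficiently large set of eigenvalue coincidences contains a large subset induced by a dictionary isomorphism. Third, we deduce rigidity and its consequences for learning curves, and give examples that mark the limits of the result.

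## 2 Related work

### 2.1 Fourier features and NTK spectra

The closest work is [1], from which we take the setting, Equation (1), and the description of the ReLU support. Its tail theorem gives the leading term in dimension one. Proposition 1 extends that term to every order and dimension by standard Fourier analysis. Bietti and Bach [5] and Chen and Xu [6] relate the endpoint singularities of deep ReLU kernels to their spectra on spheres, and Li et al. [7] obtain decay rates on general domains. Simon et al. [8] construct an activation function from a prescribed kernel. We know of no earlier theorem that recovers a Fourier dictionary from unlabelled eigenvalues.

### 2.2 Inverse spectral problems

Our question is a kernel version of Kac's [9]. For the Laplacian on flat tori, the spectrum determines the torus in dimensions up to three and fails to do so in every higher dimension; see the survey [10]. For general kernel operators, Backhausz et al. [11] construct isospectral graphons from geometric examples. The rigidity proved here has no restriction on dimension and no genericity hypothesis.

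### 2.3 Integer points and functional transcendence

The auxiliary polynomials in our proof descend from Bombieri and Pila [12] and Pila and Wilkie [13]. Pairing such a count with a functional transcendence statement is the strategy of Pila and Zannier [14]. Habegger [15] treats rational points close to a definable set, using a pigeonhole construction due to Wilkie, and Lemma 9 adapts that construction. These counting theorems do not apply directly, since our tail is given only by an asymptotic series. Measuring sets by their growth exponent along an ultrafilter follows Hrushovski [16].

## 3 Spectral tails to all orders

### 3.1 Dictionaries and cusp profiles

A dictionary is a finite multiset $B=(\omega_1,\dots,\omega_M)$ of nonzero integer vectors. As in [1], put

$$g_B(t)=\frac1M\sum_j\cos(\omega_j\cdot t),\qquad \mu_B=\frac1{2M}\sum_j(\delta_{\omega_j}+\delta_{-\omega_j}),\qquad \Sigma_B=\frac1M\sum_j\omega_j\omega_j^{\mathsf T}.$$

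The kernel is $\Psi(g_B(\theta-\theta'))$. Its eigenvalues (1) are the Fourier coefficients of $\Psi\circ g_B$ for normalized Haar measure. We write $\operatorname{Spec}(B)$ for the multiset of positive eigenvalues.

Let $G_B$ be the group generated by $B$, and let $H_B$ consist of the sums of an even number of signed entries. The index $\iota_B=[G_B:H_B]$ is 1 or 2. We call $B$ *aperiodic* if $\iota_B=1$, that is, if some odd number of signed entries sum to zero. Any dictionary containing both $\omega$ and $2\omega$ is aperiodic.

**Definition 1 (Equivalence).** Let $\operatorname{Iso}(B,B')$ be the set of group isomorphisms $U:G_B\to G_{B'}$ with $\mu_{B'}(Um)=\mu_B(m)$ for all $m$. The dictionaries are *equivalent* if this set is nonempty. The finite group $\operatorname{Iso}(B,B)$ is denoted $\operatorname{Aut}(B)$.

By (1), every such $U$ satisfies $\lambda_{Um}(B')=\lambda_m(B)$, and $\lambda_m(B)=0$ off $G_B$. We therefore choose a basis of $G_B$ and assume from now on that $G_B=\mathbb Z^d$. We call $d$ the *rank* of $B$. In these coordinates $\Sigma_B$ is positive definite, and $\det\Sigma_B$ does not depend on the basis.

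**Assumption 1 (Cusp profile).** The coefficients $a_\ell$ are nonnegative and summable. For small $u\ge0$,

$$\Psi(1-u)=r(u)+u^\beta s(u),\tag{2}$$

where $r$ and $s$ are real analytic at zero, $s(0)\ne0$, and $\beta>0$ is not an integer.

The two-layer ReLU profile

$$\Psi_R(c)=\frac{\sqrt{1-c^2}+2c(\pi-\arccos c)}{\pi}$$

satisfies this assumption with $\beta=1/2$. So does the bias-free ReLU NTK of every depth (Appendix A.1).

Throughout, $\Psi$ is one fixed profile satisfying Assumption 1.

**Definition 2 (Admissible and comparable dictionaries).** If $\Psi=\Psi_R$, every dictionary is *admissible*, and two dictionaries are *comparable* if they have the same rank. For any other profile, the admissible dictionaries are the aperiodic ones, and two of them are comparable if they have the same rank and $\det\Sigma_B=\det\Sigma_{B'}$.

### 3.2 The tail expansion

Set $\alpha=\beta+d/2$ and $Q_B(y)=y^{\mathsf T}\Sigma_B^{-1}y$.

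**Proposition 1 (All-order tail).** *Let $B$ be admissible. There is a smooth real function $\Lambda_B$ on $\mathbb R^d$ such that $\lambda_m(B)-\Lambda_B(m)=O(|m|^{-N})$ on $H_B$ for every $N$. As $|y|\to\infty$, it has the termwise differentiable expansion*

$$\Lambda_B(y)\sim\sum_{k\ge0}h_k^B(y),\qquad h_k^B=p_k\,Q_B^{-\alpha-3k},\tag{3}$$

*where $p_k$ is a homogeneous polynomial of degree $4k$ and*

$$p_0=\frac{\iota_B\,2^\beta s(0)\,\Gamma(\alpha)}{\pi^{d/2}\,\Gamma(-\beta)\sqrt{\det\Sigma_B}}>0.$$

*Only finitely many eigenvalues off $H_B$ are nonzero.*

Proof: Appendix A.2.

Counting lattice points in ellipsoids now gives, as $\eta\downarrow0$,

$$\#\{m:\lambda_m(B)>\eta\}\sim\iota_B^{-1}\operatorname{vol}\{h_0^B>1\}\;\eta^{-d/(d+2\beta)}.\tag{4}$$

For aperiodic $B$, the volume is $(\det\Sigma_B)^{\beta/(2\alpha)}$ times a constant depending only on $\Psi$ and $d$.

### 3.3 Symmetries of the expansion

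The leading term $h_0^B$ is invariant under the full orthogonal group of $Q_B$. The next result shows that the complete expansion loses every infinitesimal polynomial symmetry, including nonlinear ones.

**Proposition 2 (No polynomial symmetry).** *Let $B$ be admissible and let $\xi\ne0$ be a polynomial vector field on $\mathbb R^d$. Then the asymptotic expansion of $\xi\cdot\nabla\Lambda_B$ has a nonzero term.*

*Proof idea.* After Fourier inversion, a vanishing expansion gives a linear relation among the coordinates $t_1,\dots,t_d$ on the complex hypersurface $g_B(t)=1$, with periodic coefficients. Monodromy forces the coefficients to vanish, and this would put a real line inside the hypersurface. *Proof:* Appendix A.3.

**Proposition 3 (Linear matches).** *Let $B$ and $B'$ be comparable and let $A\in GL_d(\mathbb R)$. If $h_k^{B'}(Ay)=h_k^B(y)$ for all $k$ and all $y\neq0$, then $A\in\operatorname{Iso}(B,B')$.*

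Proof: Appendix A.4.

## 4 Spectral rigidity

### 4.1 Almost all equal rates come from isomorphisms

**Theorem 4 (Sparse coincidences).** *Let $B$ and $B'$ be comparable dictionaries of rank $d$, and let $\varepsilon>0$. There are a constant $C$ and a set $E\subset\mathbb Z^d$ containing $0$, with*

$$\#\{m\in E:|m|\le R\}=O(R^{d-1/2+\varepsilon}),\tag{5}$$

*such that for every $m\in H_B\setminus E$ and every $m'\in\mathbb Z^d$,*

$$m'=Um\ \text{ for some }U\in\operatorname{Iso}(B,B'),\qquad\text{or}\qquad|\lambda_m(B)-\lambda_{m'}(B')|\ge|m|^{-C}.\tag{6}$$

*The constants depend on $\Psi$, $B$, $B'$, and $\varepsilon$.*

*Proof idea.* Suppose there are too many other near-coincidences $(m,m')$, and take a smallest variety containing a large set of them. An auxiliary polynomial shows that the relation $\Lambda_B(m)\approx\Lambda_{B'}(m')$ can be differentiated along this variety. Hilbert irreducibility and Proposition 2 then force the variety to be the graph of a rational map. The graph has so many integer points that the map is affine, and Proposition 3 identifies it. *Proof:* Appendix B.

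### 4.2 The unlabelled spectrum determines the dictionary

**Theorem 5 (Spectral rigidity).** *For admissible dictionaries $B$ and $B'$ of any sizes and ranks,*

$$\boxed{\operatorname{Spec}(B)=\operatorname{Spec}(B')\iff B\text{ and }B'\text{ are equivalent}.}\tag{7}$$

*Moreover, let $\Psi=\Psi_R$, and let $B$ and $B'$ be inequivalent, of ranks $d\ge d'$. Counted with multiplicity, their lists of $n$ largest eigenvalues have $O(n^{1-1/(2d)+\varepsilon})$ entries in common if $d=d'$, and $O(n^{1-1/d^2})$ if $d>d'$.*

Proof: Appendix C.1.

For the two-layer kernel, two dictionaries therefore share either all of their learning rates or a vanishing fraction of them.

## 5 Multiplicities and learning curves

The leading term $h_0^B$ takes only $O(R^2)$ values on the modes of norm at most $R$, because $Q_B$ has rational coefficients. Its average multiplicity is thus at least of order $R^{d-2}$. The exact kernel splits almost all of these ties as far as symmetry permits.

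**Corollary 6 (Typical multiplicity).** *Let $B$ be admissible of rank $d$. For all but $O(R^{d-1/2+\varepsilon})$ modes $m\in H_B$ with $|m|\le R$, the eigenvalue $\lambda_m(B)$ has multiplicity exactly $|\operatorname{Aut}(B)|$.*

Two summaries of learning that do not depend on the target are the ridge effective dimension [17] and its gradient-flow counterpart,

$$\mathcal N_B(\eta)=\sum_m\frac{\lambda_m(B)}{\lambda_m(B)+\eta},\qquad \mathcal G_B(t)=\sum_m\bigl(1-e^{-t\lambda_m(B)}\bigr).$$

**Corollary 7 (One curve determines the dictionary).** *Let $B$ and $B'$ be admissible. If $\mathcal N_B=\mathcal N_{B'}$ or $\mathcal G_B=\mathcal G_{B'}$ on a nonempty open subinterval of $(0,\infty)$, then $B$ and $B'$ are equivalent.*

Both corollaries are proved in Appendix C.1.

## 6 Examples and limits

### 6.1 The matched pair in rank one

Let $\Psi=\Psi_R$ and let $B$ be aperiodic of rank one. Write $\sigma^2$ and $m_4$ for the second and fourth moments of $\mu_B$. The singular part of the kernel is

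$$-\frac{\sigma}{\pi}|t|+\frac{19\sigma^4+m_4}{24\pi\sigma}|t|^3+O(|t|^5),$$

so

$$\lambda_m=\frac{\sigma}{\pi^2m^2}+\frac{19\sigma^4+m_4}{4\pi^2\sigma m^4}+O(m^{-6}).$$

The dictionaries $(1,8,10)$ and $(4,7,10)$ of [1] both have $\sigma^2=55$, while $m_4=4699$ and $4219$. Their mode-$m$ eigenvalues differ by asymptotically $120/(\pi^2\sqrt{55}\,m^4)$. Consecutive modes differ by order $m^{-3}$, so the two spectra eventually interlace and share only finitely many values. This elementary comparison relies on the ordering of the integers.

### 6.2 Identical leading tails in rank sixteen

Milnor's unimodular lattices $E_8\oplus E_8$ and $D_{16}^+$ are not isometric, yet they have equally many vectors of each length [4]. In each lattice, form a dictionary by taking one vector from every pair $\pm\omega$ of squared length 2 or 4. These vectors generate the lattice. The dictionaries are aperiodic, since some three roots sum to zero.

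Each lattice has an irreducible isometry group, so in Euclidean coordinates the two covariances are the same multiple of the identity. The two leading terms $h_0$ therefore take exactly the same values with the same multiplicities. An equivalence would preserve the covariance and so would be an isometry, which is impossible. By Theorem 4, at every depth, only a density-zero set of modes of one kernel has an eigenvalue that occurs in the other.

### 6.3 Exceptional modes and polynomial profiles

**Proposition 8 (Limits of rigidity).**

*(a) For $\Psi=\Psi_R$ and every $d\ge2$, there are inequivalent dictionaries of rank $d$ whose eigenvalues agree on the whole hyperplane $m_d=0$. Hence the exponent in (5) cannot be replaced by any number below $d-1$.*

*(b) For a polynomial profile of degree $L$ and any integer $N>2L$, the dictionaries $(1,N)$ and $(e_1,e_2)$ have the same nonzero eigenvalues, although their ranks differ.*

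Proof: Appendix C.2.

Part (b) applies to the finite-rank truncations of [1]. It also shows that the sorted spectra of the two untruncated kernels are within $2\sum_{\ell>L}a_\ell$ in $\ell^1$. Thus (7) has no stability estimate that is uniform over all dictionaries.

## 7 Discussion and conclusion

For the two-layer ReLU NTK, every change of dictionary other than an equivalence changes almost all of the learning rates themselves. At greater depth, the unlabelled rates still determine every aperiodic dictionary. The information that separates dictionaries can lie entirely below the leading tail, as the rank-sixteen example shows.

These are uniqueness statements for the infinite-width population operator. The proof gives no effective constants and no reconstruction procedure for noisy eigenvalues. It leaves open the optimal exponent in (5), which for $d\ge2$ lies between $d-1$ and $d-1/2$. It also does not cover deep kernels with $\iota_B=2$, where the two parity classes have different tails, or profiles that are analytic at the endpoint.

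## Appendix A Proofs of the tail results

### A.1 Deep ReLU profiles

Let $\kappa_0(c)=1-\pi^{-1}\arccos c$ and $\kappa_1(c)=\pi^{-1}\sqrt{1-c^2}+c\,\kappa_0(c)$. The NTK with $L$ hidden layers is $\Theta_L$, where [3, 5]

$$c_0=\Theta_0=c,\qquad c_l=\kappa_1(c_{l-1}),\qquad\Theta_l=c_l+\Theta_{l-1}\,\kappa_0(c_{l-1}).$$

In particular, $\Theta_1=\Psi_R$. Both $\kappa_0$ and $\kappa_1$ have nonnegative coefficients with sum one, so $\Theta_L$ has nonnegative summable coefficients.

Put $c=1-v^2$ with $v\geq0$. Then $\kappa_0=1-\sqrt2\,v/\pi+O(v^3)$ and $\kappa_1=1-v^2+O(v^3)$ are analytic in $v$. By induction, $\sqrt{1-c_l}=v+O(v^2)$ and

$$\Theta_l=l+1-\frac{l(l+1)}{\sqrt2\,\pi}\,v+O(v^2)$$

are analytic in $v$. Separating even and odd powers of $v$ gives (2) with $\beta=1/2$.

### A.2 Proof of Proposition 1

Write $u=1-g_B$ and, near $t=0$, $S=u^\beta s(u)$. Choose a smooth even cutoff $\chi$ with small support that equals one near zero, and define

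$$\Lambda_B(y)=\iota_B(2\pi)^{-d}\int_{\mathbb R^d}\chi(t)S(t)e^{-\mathrm iy\cdot t}\,dt.\tag{8}$$

If $g_B(t)=\pm1$, the character $m\mapsto e^{\mathrm im\cdot t}$ is trivial on $H_B$. For aperiodic $B$ this forces $t=0$ on the torus. Since $\Psi$ is analytic on $(-1,1)$, the function $\Psi\circ g_B-\chi S$ is then smooth.

If $\iota_B=2$, admissibility gives $\Psi=\Psi_R$. There is exactly one further point $t_*$ whose character is trivial on $H_B$, and $g_B(t+t_*)=-g_B(t)$. Because $\Psi_R(-c)=\Psi_R(c)-2c$, the function $\Psi_R\circ g_B-\chi S-(\chi S)(\cdot-t_*)$ is smooth.

In both cases $\lambda_m-\Lambda_B(m)$ decays rapidly on $H_B$. Off $H_B$, only the modes $\pm\omega_j$ can have nonzero eigenvalues [1, Theorem 4].

The function $u$ is even and analytic, with quadratic part $q(t)=t^{\mathsf T}\Sigma_Bt/2$. The binomial series gives an expansion, convergent for small $t\ne0$,

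$$S=\sum_{k\ge0}S_k,\qquad S_k=q^{\beta-k}\times(\text{a homogeneous polynomial of degree }4k).\tag{9}$$

The remainder after $K$ terms is $C^{2K}$ near zero. Its contribution to (8), and to each derivative of (8), is therefore $O(|y|^{-2K})$. The Fourier transform of $(1-\chi)S_k$ decays rapidly at infinity, together with its derivatives. Since $K$ is arbitrary, (3) holds with $h_k^B=\iota_B(2\pi)^{-d}\widehat{S_k}$ away from the origin.

To find the form of $h_k^B$, change coordinates so that $\Sigma_B=I$. Then $S_k$ is a sum of terms $Y_l(t)|t|^{2\beta+2k-l}$, with $Y_l$ a harmonic homogeneous polynomial of even degree $l\le4k$. Away from zero, the transform of such a term is a multiple of $Y_l(y)|y|^{-2\alpha-2k-l}$. This gives the stated form.

Finally, the transform of $|t|^{2\beta}$ is $2^{2\beta+d}\pi^{d/2}\Gamma(\alpha)\Gamma(-\beta)^{-1}|y|^{-2\alpha}$, which gives $p_0$. This constant is nonzero, and it is positive because $\lambda_m\ge0$. □

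### A.3 Proof of Proposition 2

For $d=1$, the product of the leading terms of $\xi$ and $\nabla\Lambda_B$ is nonzero. Let $d\ge2$ and suppose that the expansion vanishes. Let $n$ be the degree of $\xi$, and let $\xi^*\ne0$ be its homogeneous part of degree $n$.

*Step 1: a relation on the hypersurface.* The function $\xi\cdot\nabla\Lambda_B$ is Schwartz. By (8), the distribution $\sum_k\xi_k(-\mathrm i\partial)(t_kS)$ is smooth near zero. For $t\ne0$ it equals $u^{\beta-n}W$, where $W$ is analytic at zero and

$$W\equiv(-\mathrm i)^n\beta(\beta-1)\cdots(\beta-n+1)\,s(0)\;t\cdot\xi^*(\nabla u)\pmod u.$$

The constant factor is nonzero.

Suppose $W\neq0$, with lowest homogeneous part $W_0$. Taylor's theorem for the smooth function $u^{\beta-n}W$ shows that $q^{\beta-n}W_0$ is a polynomial. Then $q^\beta$ is a rational function. This is impossible, because $q$ is squarefree for $d\ge2$ and $\beta\notin\mathbb Z$. Hence $W=0$, and

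$$t\cdot\xi^*(\nabla u(t))=0\quad\text{for all small complex }t\text{ with }u(t)=0.\tag{10}$$

*Step 2: monodromy.* The functions $u$ and $\partial u/\partial t_k$ are Laurent polynomials in $z_k=e^{\mathrm it_k}$. Let $Y$ be an irreducible component of $\{u=0\}\subset(\mathbb C^*)^d$ through $\mathbf 1=(1,\dots,1)$. Since $B$ generates $\mathbb Z^d$,

$$Y\cap\{|z_1|=\dots=|z_d|=1\}=\{\mathbf 1\}.\tag{11}$$

The Hessian of $u$ at zero is invertible, so zero is an isolated complex critical point. As $\dim Y=d-1\ge1$, the set $Y^\circ=Y\cap\{\nabla u\ne0\}$ is nonempty. It is smooth, connected, and dense in $Y$.

For a smooth connected locally closed subvariety $Z\subset(\mathbb C^*)^d$, let $\mathcal W(Z)\subset\mathbb Z^d$ be the group of winding vectors $(2\pi)^{-1}\oint dt$ of loops in $Z$. If $k\in\mathbb Z^d$ is orthogonal to $\mathcal W(Z)$, then the monomial $z^k$ is constant on $Z$. Indeed, otherwise it is nonconstant on some curve in $Z$, and has a zero on the smooth completion of that curve. A small loop around the zero has a winding vector $\nu$ with $k\cdot\nu\ne0$.

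If $z^k$ were constant on $Y^\circ$ for some $k\ne0$, then $Y$ would be a subtorus of dimension $d-1$, contrary to (11). Thus $\mathcal W(Y^\circ)$ spans $\mathbb R^d$. Continuing (10) analytically around a loop replaces $t$ by $t+2\pi\nu$ and leaves $\nabla u$ unchanged. Subtracting gives $\nu\cdot\xi^*(\nabla u)=0$ for every $\nu\in\mathcal W(Y^\circ)$. Hence $\xi^*(\nabla u)=0$ on $Y^\circ$.

*Step 3: the Gauss map.* We finish with the classical argument that a degenerate logarithmic Gauss map forces invariance under a subtorus. By Step 2, the map $[\nabla u]:Y^\circ\to\mathbb P^{d-1}$ has its image in a proper subvariety. Every nonempty fibre therefore contains a smooth connected curve $Z$.

If the fibre lies over $[v]$, then $du=0$ gives $v\cdot dt=0$ along $Z$, so $v$ is orthogonal to $\mathcal W(Z)$. This group is nonzero, because some coordinate is nonconstant on $Z$. Thus $Y^\circ$ is covered by the countably many closed subvarieties $\{\nu\cdot\nabla u=0\}$, with $\nu\in\mathbb Z^d\setminus\{0\}$.

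By Baire's theorem and irreducibility, one of them is all of $Y^\circ$. The constant field $\nu\cdot\partial_t$ is then tangent to $Y^\circ$, so $Y$ is invariant under $t\mapsto t+\tau\nu$. It contains the image of the real line $\mathbb R\nu$, contrary to (11). □

### A.4 Proof of Proposition 3

Put $g=g_B$, $\tilde g(t)=g_{B'}(A^{-\mathsf T}t)$, and $c=|\det A|\,\iota_B/\iota_{B'}$. Let $S_k$ and $S'_k$ be the terms (9) of the two dictionaries. By hypothesis, $S_k'(A^{-\mathsf T}t)-cS_k(t)$ has Fourier transform supported at zero, so it is a polynomial. It is even and homogeneous of degree $2\beta+2k\notin2\mathbb Z$, and hence vanishes. Summing over $k$ gives, near zero,

$$(1-\tilde g)^\beta s(1-\tilde g)=c\,(1-g)^\beta s(1-g).\tag{12}$$

It suffices to show that $\tilde g=g$ near zero. The equality then holds everywhere, so $A$ carries $\mu_B$ to $\mu_{B'}$, and therefore $G_B$ onto $G_{B'}$.

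Suppose first that $\Psi\ne\Psi_R$. By comparability, the sets $\{h_0^B>1\}$ and $\{h_0^{B'}>1\}$ have the same volume. The map $A$ takes one onto the other, so $c=1$. Since $u^\beta s(u)$ is injective for small $u\ge0$, we get $\tilde g=g$.

Now let $\Psi=\Psi_R$. Restrict to any line $t=\tau v$ with $v\ne0$. Write $g=\cos\phi$ and $\tilde g=\cos\tilde\phi$, where $\phi$ and $\tilde\phi$ are analytic in $\tau$, vanish at zero, and are positive for small $\tau>0$. Equation (12) becomes

$$\sin\tilde\phi-2\tilde\phi\,\tilde g=c\,(\sin\phi-2\phi\,g).\tag{13}$$

Let $\nu_1,\dots,\nu_r$ be a basis of the $\mathbb Q$-span of the real frequencies of $g$ and $\tilde g$ on this line. Let $\mathcal E$ be the field of meromorphic germs at zero that are algebraic over $\mathbb C(e^{\mathrm i\nu_1\tau},\dots,e^{\mathrm i\nu_r\tau})$. It is closed under differentiation and has transcendence degree at most $r$. It contains $e^{\mathrm i\phi}$ and $e^{\mathrm i\tilde\phi}$, and hence the derivatives of $\phi$ and $\tilde\phi$.

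Ax's theorem [19] states that if $f_1,\dots,f_k\in\tau\mathbb C[[\tau]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$. Applied to the $\mathrm i\nu_l\tau$, it gives $\tau\notin\mathcal E$. Thus $\phi\notin\mathcal E$ if $\phi$ is a multiple of $\tau$. Otherwise, apply it to the $\mathrm i\nu_l\tau$ together with $\mathrm i\phi$. The field $\mathcal E(\tau,\phi)$ then has transcendence degree at least $r+2$, and again $\phi\notin\mathcal E$.

By (13), $\tilde\phi-c(g/\tilde g)\phi\in\mathcal E$. Differentiating gives $(g/\tilde g)'\phi\in\mathcal E$. So $g/\tilde g$ is constant, and its value at zero is one. □

## Appendix B Proof of Theorem 4

### B.1 Three cited results

**(YG) Yomdin–Gromov parametrization** [20, 13]. Let $Z\subset[-1,1]^n$ be a semialgebraic set of dimension at most $e$, defined by at most $D$ polynomial conditions of degree at most $D$. For each $r$, it is the union of the images of $O_{n,D,r}(1)$ maps $(0,1)^e\to\mathbb R^n$ of class $C^r$ whose derivatives of order at most $r$ are bounded by one.

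**(H) Effective Hilbert irreducibility** [21, Theorem 1.10]. Let $F\in\mathbb Z[T,Y_1,\dots,Y_n]$ be irreducible over $\mathbb Q$ and of positive degree in $Y$. Suppose its degree is at most $D$ and its coefficients are bounded by $H$. Then $F(t,Y)$ is reducible over $\mathbb Q$ for $O_{n,D,\varepsilon}((HR)^\varepsilon R^{1/2})$ integers $|t|\le R$.

**(P) Pila's bound** [22, Theorem A], in the form of [21, Proposition 2.5]. A polynomial in $n\ge2$ variables that is irreducible over $\mathbb Q$ and has degree $D\ge2$ has $O_{n,D,\varepsilon}(R^{n-3/2+\varepsilon})$ integer zeros in $[-R,R]^n$.

### B.2 A minimal family of counterexamples

Write $\Lambda=\Lambda_B$ and $\Lambda'=\Lambda_{B'}$. Primes in this appendix never denote derivatives.

For $j\ge1$, let $E_j$ be the set of nonzero $m\in H_B$ for which (6), with $C=j$, fails for some $m'$. Suppose the theorem is false for some $\varepsilon$. Then no $E_j$ satisfies (5). Summing over dyadic shells, we find a power of two $R_j\ge j$ such that $E_j$ has at least $R_j^{d-1/2+\varepsilon}$ elements with $R_j\le|m|\le2R_j$.

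Choose one offending $m'$ for each such $m$, and let $X_j\subset\mathbb Z^{2d}$ be the set of pairs $(m,m')$. Distinct points of $X_j$ have distinct first components. For large $j$, Proposition 1 gives $m'\in H_{B'}$ and $|m'|\asymp R_j$. Consequently

$$\max_{(m,m')\in X_j}|\Lambda(m)-\Lambda'(m')|=O(R_j^{-N})\quad\text{for every }N.\tag{14}$$

Fix a nonprincipal ultrafilter on the indices $j$. All limits are taken along it, and each assertion about sequences is meant to hold for a set of indices in it. Constants never depend on $j$, and we often write $R$ for $R_j$.

Let $\mathbb O$ be the ring of integer sequences of size $R_j^{O(1)}$, identified when they agree on a set in the ultrafilter. It is a domain, and its fraction field $\mathbb K$ has characteristic zero. A polynomial over $\mathbb O$ is a sequence of integer polynomials of bounded degree with coefficients of size $R^{O(1)}$. If it is irreducible over $\mathbb K$, its members are irreducible over $\mathbb Q$. This is because, in bounded degree, the coefficients of an integer factor are at most a constant times the largest coefficient of the product.

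Call a family of subsets $Y_j\subset X_j$ *large* if

$$\lim\frac{\log|Y_j|}{\log R_j}>d-\frac12,$$

and *small* otherwise. A finite union of small families is small.

Write $x=(y,y')$ for the $n=2d$ coordinates. For a large family $Y$, let $I(Y)\subset\mathbb K[x]$ be the ideal of polynomials vanishing on $Y_j$. Since $\mathbb K[x]$ is Noetherian, we can choose a large family whose ideal is maximal among these. Rename it $X$, and put $\mathfrak p=I(X)$. By maximality,

$$P\notin\mathfrak p\ \Longrightarrow\ \text{the zeros of }P\text{ in }X\text{ form a small family}.\tag{15}$$

In particular, $\mathfrak p$ is prime. Let $\mathbb F$ be the fraction field of $\mathbb K[x]/\mathfrak p$. A nonzero polynomial in $y$ has $O(R^{d-1})$ integer zeros with $|y|\le2R$. Hence $y_1,\dots,y_d$ are algebraically independent over $\mathbb K$ in $\mathbb F$.

Fix $C_0$ so that $X_j$ lies in the region $R/C_0<|y|,|y'|<C_0R$, at distance at least a constant times $R$ from its boundary. A sequence $f=(f_j)$ of smooth real functions on these regions is *tame* if, for some $a$,

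$$|\partial^\gamma f_j|\le C_\gamma R^{a-|\gamma|}\quad\text{for every multi-index }\gamma.$$

Tame functions form a ring closed under differentiation. It contains $\mathbb O[x]$, $\Lambda(y)$, and $\Lambda'(y')$.

A tame function is *negligible* if, for every $N$, the points of $X_j$ where $|f_j|>R^{-N}$ form a small family. Negligible functions form an ideal $\mathcal I$ in the ring of tame functions. It contains $\mathfrak p\cap\mathbb O[x]$ and, by (14), the function $\Lambda(y)-\Lambda'(y')$. A nonzero integer has absolute value at least one, so (15) gives a cancellation rule for tame $f$:

$$P\in\mathbb O[x]\setminus\mathfrak p,\quad Pf\in\mathcal I\ \Longrightarrow\ f\in\mathcal I.\tag{16}$$

### B.3 Differentiating a negligible function

**Lemma 9 (Auxiliary polynomials).** *Let $G=(G_1,\dots,G_{n-e})$ be tame, where $0\le e<n$, and let $J$ be a maximal minor of its Jacobian. Fix $e+1$ of the coordinates and constants $C,\eta>0$. For some $N$, the points of $X_j$ with $|G|\le R^{-N}$ and $|J|\ge R^{-C}$ are covered by the zero sets of $O(R^\eta)$ nonzero integer polynomials in the chosen coordinates. These polynomials have bounded degree and coefficients of size $R^{O(1)}$.*

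*Proof.* We may assume $\eta<1$. Put $\delta=\eta/(2n)$. Choose $D$ so large that, with $r=\lceil(2D+1)/\delta\rceil$,

$$\nu:=\binom{D+e+1}{e+1}>2r^e.$$

This is possible because the two sides grow like $D^{e+1}$ and $D^e$.

Cover $X_j$ by $O(R^{n\delta})$ cubes of side $R^{1-\delta}$, each meeting $X_j$. On each doubled cube, tameness gives a Taylor polynomial $\tilde G$ with $\|G-\tilde G\|_{C^2}\le R^{-N}$. Its degree depends on $N$, but not on $j$ or on the cube.

Consider a point as in the statement. For $N$ large, the inverse of the Jacobian block of $\tilde G$ corresponding to $J$ is bounded at that point by $R^{C_1}$. The second derivatives of $\tilde G$ obey the same bound on the doubled cube. Here $C_1$ is independent of $N$. Take also $N>3C_1+2D+1$. Newton's method in the variables of this block then gives a zero of $\tilde G$ within $R^{-2D}$ of the point, at which the block is invertible.

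The zeros of $\tilde G$ in the doubled cube at which the block is invertible form a semialgebraic set of dimension at most $e$ and bounded complexity. Rescale it by $1/(C_0R)$, apply (YG), and divide each parameter domain into $O(R^{e\delta})$ cubes of side at most $R^{-\delta}$. Altogether there are $O(R^\eta)$ pieces. It suffices to find one polynomial for each piece.

Fix a piece and rescale its parameter to $\tau\in(-1,1)^e$. There are at least $R^{D\nu}$ polynomials of degree at most $D$ in the chosen coordinates with integer coefficients in $[0,R^D]$. On the piece, each of them is within $O(R^{2D-r\delta})=O(R^{-1})$ of its Taylor polynomial in $\tau$ of degree less than $r$. That Taylor polynomial has at most $r^e$ coefficients, each $O(R^{2D})$.

These coefficient vectors lie in $O(R^{2Dr^e})$ boxes of side $1/(2r^e)$. Since $\nu>2r^e$, two of the polynomials fall in the same box. Their difference $P\ne0$ satisfies $|P|\le1/2+O(R^{-1})$ on the piece. Also $|\nabla P|=O(R^{2D-1})$. At every integer point within $R^{-2D}$ of the piece we thus have $|P|<1$, and so $P=0$. □

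Call $\theta=\sum_i\theta_i\partial_{x_i}$ a *tangent field* if $\theta_i\in\mathbb O[x]$ and $\theta\mathfrak p\subset\mathfrak p$. After clearing denominators, every $\mathbb K$-derivation $\delta$ of $\mathbb F$ has the form $P^{-1}\theta$, with $\theta$ a tangent field and $P\in\mathbb O[x]\setminus\mathfrak p$. We may take $\theta_i=0$ whenever $\delta x_i=0$, and $\theta_i=P$ whenever $\delta x_i=1$.

**Lemma 10 (Tangential derivatives).** *If $f\in\mathcal I$ and $\theta$ is a tangent field, then $\theta f\in\mathcal I$.*

*Proof.* Order the coordinates so that $x_1,\dots,x_k$ is a transcendence basis of $\mathbb F/\mathbb K$. For $i>k$, choose a nonzero $P_i\in\mathfrak p\cap\mathbb O[x_1,\dots,x_k,x_i]$ of least degree in $x_i$. Then $\partial_iP_i\notin\mathfrak p$.

Put $G=(f,P_{k+1},\dots,P_n)$. For $l\le k$, let $J_l$ be its Jacobian determinant in the variables $x_l,x_{k+1},\dots,x_n$. On $X$ we have $\theta P_i=0$, so multilinearity of the determinant gives

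$$\sum_{l\le k}\theta_lJ_l=\det(\theta G,\partial_{k+1}G,\dots,\partial_nG)=(\theta f)\prod_{i>k}\partial_iP_i.$$

Suppose $\theta f\notin\mathcal I$. By (15), the right side is at least a fixed negative power of $R$ in absolute value on a large family. Hence, for some $l$ and $C$, we have $|J_l|\ge R^{-C}$ on a family with at least $R^{d-1/2+2\eta}$ points, where $\eta>0$.

Apply Lemma 9 with $e=k-1$ and the coordinates $x_1,\dots,x_k$. The condition $|G|\le R^{-N}$ removes only a small family, because $f\in\mathcal I$. One of the resulting $O(R^\eta)$ polynomials therefore vanishes on a large family. By (15) it lies in $\mathfrak p$, contrary to the algebraic independence of $x_1,\dots,x_k$. □

**Lemma 11 (Zero estimate).** *If $\xi\in\mathbb O[y]^d$ is nonzero, then $\xi\cdot\nabla\Lambda(y)\notin\mathcal I$.*

*Proof.* Suppose $f=\xi\cdot\nabla\Lambda\in\mathcal I$. Each derivation $\partial/\partial y_i$ of $\mathbb K(y)$ extends to $\mathbb F$. Since $f$ depends only on $y$, Lemma 10 and (16) give $\partial_{y_i}f\in\mathcal I$. By induction, every derivative of $f$ is negligible.

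Consider the finite-dimensional space of real polynomial vector fields $\zeta$ of degree at most $\deg\xi$. By Proposition 2, for $\zeta\neq0$ the expansion of $\zeta\cdot\nabla\Lambda$ has a nonzero leading term. Choose a basis $\zeta^1,\dots,\zeta^p$ adapted to the filtration by the degree of this term. The leading terms $\ell_1,\dots,\ell_p$, of degrees $d_1,\dots,d_p$, are then linearly independent.

Write $\xi_j=\sum_ic_{ij}\zeta^i$ and $\rho_j=\max_i|c_{ij}|R^{d_i}$. Since $\xi_j$ is nonzero and has integer coefficients, $\rho_j\ge R^{-C}$ for some $C$. By (3),

$$\rho_j^{-1}f_j(Rv)\longrightarrow\ell(v)=\sum_ic_i\ell_i(v),\qquad\max_i|c_i|=1,$$

with all derivatives, uniformly on $1\le|v|\le2$.

The function $\ell$ is a nonzero polynomial times a power of $Q_B$. If $K$ is the degree of that polynomial, the derivatives of $\ell$ of order at most $K$ have no common zero. By compactness, $\max_{|\gamma|\le K}|\partial^\gamma f_j|\ge R^{-C'}$ throughout $R\le|y|\le2R$, for some $C'$. These derivatives cannot all be negligible. □

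### B.4 The family lies on an affine graph

**Lemma 12.** *The field $\mathbb K(y)$ is algebraically closed in $\mathbb F$.*

*Proof.* Suppose $w\in\mathbb F$ is algebraic of degree at least two over $\mathbb K(y)$. Then $F(y,w)=0$ for some $F\in\mathbb O[y,W]$ that is irreducible over $\mathbb K$ and has $\deg_WF\ge2$. The element $w$ is a quotient of polynomials in $x$. By (15), $F_j(m,W)$ has a rational root for all $(m,m')\in X_j$ outside a small family.

Now specialize $y_1,\dots,y_d$ one at a time to integers in $[-2R,2R]$. The coefficients remain of size $R^{O(1)}$. At each step, for any $\eta>0$, (H) shows that all but $O(R^{1/2+\eta})$ values preserve irreducibility. All but $O(1)$ values preserve the degree in $W$. Thus $F_j(m,W)$ has a rational root for only $O(R^{d-1/2+\eta})$ values of $m$. Since $\eta$ is arbitrary, this contradicts the largeness of $X$. □

**Lemma 13.** *There are $A\in\mathbb K^{d\times d}$ and $b\in\mathbb K^d$ such that $m'=A_jm+b_j$ on $X_j$.*

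*Proof.* Let $\mathcal R\subset\mathbb F^d$ consist of the vectors $(P_1/P_0,\dots,P_d/P_0)$, with $P_i\in\mathbb O[x]$ and $P_0\notin\mathfrak p$, such that

$$\sum_{i=1}^dP_i(x)\,\partial_i\Lambda(y)\in\mathcal I.$$

By (16), this condition does not depend on the representation, and $\mathcal R$ is an $\mathbb F$-subspace.

A derivation of $\mathbb F/\mathbb K(y)$ is represented by a tangent field involving only $\partial_{y'}$. Such a field annihilates every $\partial_i\Lambda(y)$. By Lemma 10 and the quotient rule, $\mathcal R$ is stable under these derivations, applied entrywise.

Suppose $\mathcal R\ne0$. Choose a nonzero vector in it with as few nonzero entries as possible, scaled so that one entry is 1. A derivation of $\mathbb F/\mathbb K(y)$ sends it to a vector of $\mathcal R$ with fewer nonzero entries, hence to zero. In characteristic zero, its entries are therefore algebraic over $\mathbb K(y)$. By Lemma 12 they lie in $\mathbb K(y)$. Clearing denominators contradicts Lemma 11. Thus $\mathcal R=0$.

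Next let $\delta$ be a derivation of $\mathbb F/\mathbb K(y')$. Applying Lemma 10 to $\Lambda(y)-\Lambda'(y')$ gives $(\delta y_1,\dots,\delta y_d)\in\mathcal R$, so $\delta=0$. Hence $\mathbb F$ is algebraic over $\mathbb K(y')$ and has transcendence degree at most $d$. It is then algebraic over $\mathbb K(y)$ as well, and Lemma 12 gives $\mathbb F=\mathbb K(y)$.

Write $y'_i=P(y)/P_0(y)$ with $P$ and $P_0$ coprime. The polynomial $P_0(y)y_i'-P(y)$ in $d+1$ variables is irreducible over $\mathbb K$. Its members have at least $|X_j|$ integer zeros of size $O(R)$. By (P) and the largeness of $X$, it has degree one. □

### B.5 The affine map is a dictionary isomorphism

The derivation $\partial/\partial y_i$ of $\mathbb F=\mathbb K(y)$ is represented by $\partial_{y_i}+\sum_lA_{li}\partial_{y'_l}$. Apply Lemma 10 and (16) repeatedly to the two negligible functions

$$\Lambda(y)-\Lambda'(y')\qquad\text{and}\qquad\Lambda(y)^{-1/\alpha}-\Lambda'(y')^{-1/\alpha}.$$

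This produces a countable list of negligible functions. Choose $(m_j,m_j')\in X_j$ to maximize the number $N\le j$ for which the first $N$ of them are at most $R^{-N}$ in absolute value. This number tends to infinity, because $X$ is large. Consequently every derivative of the two functions

$$\Lambda(y)-\Lambda'(A_jy+b_j),\qquad\Lambda(y)^{-1/\alpha}-\Lambda'(A_jy+b_j)^{-1/\alpha}\tag{17}$$

is $O(R^{-N})$ at $y=m_j$, for every $N$.

*Step 1: the coefficients converge.* By (3), $\Lambda^{-1/\alpha}$ has gradient $Vy+O(|y|^{-1})$ and Hessian $V+O(|y|^{-2})$, for a positive definite matrix $V$. Let $V'$ be the corresponding matrix for $\Lambda'$. The Hessian of the second function in (17) shows first that $A_j$ is bounded, and then that

$$A_j^{\mathsf T}V'A_j=V+O(R^{-2}).$$

Its gradient then gives $A_j^{\mathsf T}V'b_j=O(R^{-1})$. Hence $A_j\to U\in GL_d(\mathbb R)$ and $b_j\to0$. Also $v_j=m_j/R$ tends to some $v\ne0$.

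*Step 2: the limit is an isomorphism.* For real $(T,c)$ near $(U,0)$, Taylor expansion in $c$ gives

$$\Lambda(y)-\Lambda'(Ty+c)\sim\sum_{k\ge0}\Delta_k(y;T,c).$$

Here $\Delta_k$ is smooth in all its variables for $y\neq0$, and homogeneous of degree $-2\alpha-k$ in $y$. The expansion is uniform in $(T,c)$ and termwise differentiable.

For $K>k$, the operator

$$\prod_{0\le l<K,\ l\ne k}\frac{y\cdot\nabla+2\alpha+l}{l-k}$$

fixes $\Delta_k$ and annihilates the other terms of index below $K$. Apply it, and then $\partial^\gamma$, to the first function in (17), and evaluate at $m_j$. By homogeneity, $\partial^\gamma\Delta_k(v_j;A_j,b_j)=O(R^{k-K})$. Since $K$ is arbitrary,

$$\partial_y^\gamma\Delta_k(v_j;A_j,b_j)=O(R^{-N})\quad\text{for all }k,\gamma,N.\tag{18}$$

In the limit, $\Delta_{2k}(y;U,0)=h_k^B(y)-h_k^{B'}(Uy)$ vanishes to infinite order at $v$. It is even and real analytic away from zero, so it vanishes identically. By Proposition 3, $U\in\operatorname{Iso}(B,B')$. In particular, $U$ is an integer matrix.

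*Step 3: the limit is attained.* Put

$$\Phi_K(y;T,c)=\bigl(\partial_y^\gamma\Delta_k(y;T,c)\bigr)_{k\le K,\ |\gamma|\le K}.$$

Then $\Phi_K(y;U,0)=0$ for every $y\neq0$. The derivatives of the $\Delta_k$ at $(U,0)$ in a direction $(\dot T,\dot c)$ are the homogeneous terms of

$$-U^{-1}(\dot Ty+\dot c)\cdot\nabla\Lambda(y).$$

If the direction is nonzero, Proposition 2 shows that one of these terms is nonzero. That term is a polynomial times a power of $Q_B$, so it does not vanish to infinite order at $v$.

The kernels of the differentials of $\Phi_K(v;\cdot,\cdot)$ at $(U,0)$ therefore decrease to zero as $K$ grows. For some $K$ the differential is injective. By continuity, there is $c_1>0$ such that, near $(v;U,0)$,

$$|\Phi_K(y;T,c)|\ge c_1\bigl(|T-U|+|c|\bigr).$$

With (18), this gives $|A_j-U|+|b_j|=O(R^{-N})$ for every $N$. The entries of $A_j-U$ and $b_j$ are rationals with denominators of size $R^{O(1)}$, so they are zero.

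Thus $m'=Um$ on $X_j$, with $U\in\operatorname{Iso}(B,B')$. This contradicts the choice of $X_j$ and proves Theorem 4. □

## Appendix C Rigidity, learning curves, and examples

### C.1 Consequences of Theorem 4

*Proof of Theorem 5.* Equivalent dictionaries are isospectral by (1). Conversely, suppose the spectra agree. The exponent in (4) shows that the ranks agree. If $\Psi\ne\Psi_R$, the constant in (4) shows that $\det\Sigma_B=\det\Sigma_{B'}$. The dictionaries are therefore comparable.

Apply Theorem 4 with $\varepsilon<1/2$. The group $H_B$ has order $R^d$ points of norm at most $R$, so some $m\in H_B\setminus E$ has $\lambda_m(B)>0$. This eigenvalue equals some $\lambda_{m'}(B')$. By (6), $\operatorname{Iso}(B,B')$ is nonempty.

Now let $\Psi=\Psi_R$ and let the dictionaries be inequivalent. The $n$ largest eigenvalues of $B$ belong to modes of norm $O(n^{1/d})$. If $d=d'$, every such mode whose eigenvalue occurs for $B'$ lies in $E$, apart from finitely many off $H_B$. Equation (5) gives the first bound.

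If $d>d'$, use instead that these $n$ eigenvalues are at least a constant times $n^{-(d+1)/d}$. By (4), the number of eigenvalues of $B'$ above that level is

$$O\bigl(n^{(d+1)d'/(d(d'+1))}\bigr)=O\bigl(n^{1-1/d^2}\bigr).\qquad\square$$

*Proof of Corollary 6.* Apply Theorem 4 with $B'=B$. For $m\in H_B\setminus E$, the modes with eigenvalue $\lambda_m(B)$ are exactly the $\operatorname{Aut}(B)$-orbit of $m$. Points with a nontrivial stabilizer lie in finitely many proper subspaces, which contain $O(R^{d-1})$ modes of norm at most $R$. □

*Proof of Corollary 7.* Since the eigenvalues are summable, $\mathcal N_B$ is meromorphic on $\mathbb C\setminus\{0\}$. Its poles are the points $-\lambda$ with $\lambda\in\operatorname{Spec}(B)$, and the residue at $-\lambda$ is $\lambda$ times the multiplicity. Its values on an interval therefore determine $\operatorname{Spec}(B)$.

The function $\mathcal G_B$ is entire, and $\mathcal N_B(\eta)=\eta\int_0^\infty e^{-\eta t}\mathcal G_B(t)\,dt$ for $\eta>0$. Its values on an interval thus determine $\mathcal N_B$. In both cases Theorem 5 applies. □

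### C.2 Proof of Proposition 8

(a) We use Bloom's sets [18],

$$\mathcal A=\{0,1,4,10,12,17\},\qquad\mathcal A'=\{0,1,8,11,13,17\}.$$

In each set the positive differences are $1,\dots,13,16,17$, each occurring once. Hence $P(t)=\sum_{a\in\mathcal A}e^{\mathrm iat}$ has the same modulus as the corresponding sum for $\mathcal A'$.

Let $B$ consist of $ae_1+e_d$ for $a\in\mathcal A$, together with $e_2,\dots,e_{d-1}$. Define $B'$ in the same way from $\mathcal A'$. Both generate $\mathbb Z^d$, and

$$Mg_B(t)=\operatorname{Re}\bigl(e^{\mathrm it_d}P(t_1)\bigr)+\sum_{1<k<d}\cos t_k.$$

The average of $\Psi\circ g_B$ over $t_d$ depends on $P$ only through $|P|$. Therefore $\lambda_m(B)=\lambda_m(B')$ whenever $m_d=0$. This includes order $R^{d-1}$ modes of $H_B$ of norm at most $R$.

It remains to check inequivalence. Deleting a pair $\pm e_k$ with $1<k<d$ lowers the rank, while deleting a pair $\pm(ae_1+e_d)$ does not. An isomorphism must therefore match the twelve atoms of the second kind. Their convex hull is a parallelogram with six atoms on each of two opposite sides and two on each of the others. The isomorphism would induce an affine bijection of $[0,17]$ taking $\mathcal A$ to $\mathcal A'$. But $\mathcal A'$ is neither $\mathcal A$ nor $17-\mathcal A$.

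(b) The homomorphism $(k_1,k_2)\mapsto k_1+Nk_2$ carries the step law of $(e_1,e_2)$ to that of $(1,N)$. For $N>2L$ it is injective on $\{|k_1|+|k_2|\le L\}$, which contains the endpoints of all walks of length at most $L$. Equation (1) then gives a bijection between the nonzero eigenvalues. □
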